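# CONDITION NUMBERS AND RANDOMIZED COMPLEXITY OF LINEAR-QUADRATIC OPTIMIZATION IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean spaces, the conditioning of a linear-quadratic problem governs the number of matrix-vector products needed to solve it. We prove that for randomized algorithms this remains true in all normed spaces of finite dimension $n$, up to a factor $n^{o(1)}$. In particular, a linear system whose condition number in an arbitrary known pair of norms is at most $\kappa$ can be solved with $\kappa\, n^{o(1)}\log(1/\varepsilon)$ products with the matrix and its transpose. Only products are counted; all other computation is exact and free. Randomization is necessary: for suitable norms, deterministic algorithms need $\sqrt n$ products, up to logarithms, even when the condition number is bounded.

**Key words.** Condition numbers, linear-quadratic optimization, matrix-vector complexity, preconditioning.

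**AMS subject classifications.** 90C31, 65F35, 65Y20, 46B07.

## 1. Introduction

The condition number of a problem depends on the norms chosen for data and solutions. It is expected to have two further meanings: its reciprocal measures the distance to ill-conditioning [3], and its size measures the cost of solving the problem.

Zolezzi [21] studied the first meaning in Banach spaces $E,F$, for the problem of minimizing
$$x\mapsto \tfrac12\langle Ax,x\rangle-\langle p,x\rangle\quad\text{subject to}\quad Sx=b,$$
where $A:E\to E^*$ is symmetric and non negative and $S:E\to F$. His uniform condition number theorem depends only on bounds $\alpha,\omega$ for $A$ and $k_0,k_1$ for $S$, whatever the norms. He also interprets the distance to ill-conditioning as a measure of computational complexity. This raises the question of whether the second meaning is independent of the norms as well. The relevant parameter is
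$$\nu=\sqrt{\omega/\alpha}\;k_1/k_0 .$$

For Euclidean norms the answer is known. If $A$ is coercive, $O(\nu\log(1/\varepsilon))$ products suffice, and this is optimal for linear span methods [15]. For linear systems the corresponding lower bound holds for randomized algorithms too [4, 16], so randomization gives no gain there.

Other norms have been treated through their special structure. Examples are Sherman's method for $\ell_\infty$ regression [17], and the change of density which makes an operator on $L_p$ bounded on $L_2$ [9]. Preconditioners of a prescribed form are computed in [7]. For arbitrary norms one can pass to John's ellipsoids, but this may multiply the condition number by $n$. I know of no earlier bound for arbitrary norms that avoids a fixed power of $n$.

We show that, in arbitrary norms of finite dimension, a randomized algorithm needs only
$$\nu\,\exp\big(C\sqrt{\log n\,\log\log n}\,\big)\log(1/\varepsilon)$$
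products (theorem 10). It first finds Euclidean norms in which the unknown problem is almost as well conditioned as in the given ones. No such result holds for deterministic algorithms, which may need $c\sqrt n/\log^{3/2}n$ products with $\nu$ bounded (theorem 12).

These are results on the number of products. The algorithm knows the norms and the four bounds, and one of its steps comes from a minimax argument. No bound on arithmetic work is claimed.

Section 2 fixes the setting. Section 3 contains the main tool, a theorem on Gaussian vectors with unknown covariance. In section 4 it is used to fit a Euclidean norm to a given one. The upper bounds are in section 5 and the deterministic lower bound is in section 6.

## 2. Notations and preliminary results

Let $E,F$ be real normed spaces with $3\le n=\dim E+\dim F<\infty$. We allow $F=\{0\}$. Given $0<\alpha\le\omega$ and $0<k_0\le k_1$, let $V$ be the set of problems $(A,S)$, with $A$ symmetric and non negative, such that
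$$\|A\|\le\omega,\qquad \langle Ax,x\rangle\ge\alpha\|x\|^2\ \text{ if }Sx=0,\qquad k_0\|u\|\le\|S^*u\|\le k_1\|u\|\ \ (u\in F^*).$$
By [21, theorem 2], a problem is well-conditioned iff it belongs to some such $V$. Its minimizer is denoted by $m(b,p)$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point $x$ with
$$\|x-m(b,p)\|\le\varepsilon\,(\|b\|/k_1+\|p\|/\omega).$$

An algorithm knows the norms, the four bounds, $b$, $p$ and $\varepsilon$. It learns about $(A,S)$ only through *products*, that is, evaluations of $A$, $S$ or $S^*$ at vectors of its choice.

We write $c,C$ for positive absolute constants, which may change from line to line, and
$$L=\exp\sqrt{\log n\,\log\log n}.$$
Every fixed power of $\log n$ is at most $L^C$. In sections 3 to 5 we assume that $n$ exceeds an absolute constant; small $n$ are treated in the proof of theorem 10.

The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$. The spectral norm is $\|\cdot\|_{op}$, and $\|\cdot\|_{(q)}$ is the Schatten norm. The letter $g$ denotes a standard Gaussian vector.

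Given a seminorm and a matrix $X$, put $\ell(X)=(\mathbb E\|Xg\|^2)^{1/2}$. This is an increasing function of $XX^T$. For a norm, $\ell_*$ refers to the dual norm, and $\operatorname{tr}Y^TX\le\ell(X)\ell_*(Y)$.

We write $h$ for differential entropy and $I$ for mutual information. The relative entropy of $y$ with respect to $g$ is
$$D(y)=\tfrac12(\mathbb E|y|^2-\mathbb E|g|^2)-h(y)+h(g).$$
Its conditional version, averaged over $z$, is $D(y|z)=D(y)+I(y;z)$. The following facts are known.

**THEOREM 1.**

(a) (John; see [12].) *Every norm in dimension $d$ satisfies $\|x\|^2\le\langle G_0x,x\rangle\le d\|x\|^2$ for some positive definite $G_0$.*

(b) (Pisier [12, theorem 2.5].) *If $z$ takes values in a normed space of dimension at most $n$, and is defined on the same probability space as $g$, then $\ell(\mathbb E\,zg^T)\le C\log n\,(\mathbb E\|z\|^2)^{1/2}$.*

(c) (See [1].) *If $f$ is 1-Lipschitz, then $\mathbb Ef(y)-\mathbb Ef(g)\le\sqrt{2D(y)}$.*

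(d) (See [6].) *Let $v$ be square integrable and independent of $g$, and let $y_t=\sqrt t\,v+g$. Then $D(y_t)$ is convex in $t$, with derivative $\frac12\mathbb E|\mathbb E[v|y_t]|^2$.*

Put $\chi=\omega/\alpha$, so that $\chi\le\nu^2$. Multiplying the objective and the constraint by constants, we assume from now on that
$$\alpha=1,\qquad\omega=\chi,\qquad k_0=\sqrt\chi,\qquad k_1=\nu.\tag{1}$$
Let $Z=E\times F^*$ with the norm $(\|x\|^2+\|u\|^2)^{1/2}$, and define $K:Z\to Z^*$ by
$$K(x,u)=(Ax+S^*u,\,Sx).$$
By the Lagrange multiplier theorem, $K(x,u)=(p,b)$ implies $x=m(b,p)$.

**LEMMA 2.** *$K$ is invertible and $\|K^{-1}\|\le4$.*

*Proof.* Let $K(x,u)=(p,b)$ and write $|x|_A=\langle Ax,x\rangle^{1/2}$. Choose $\bar x$ with $S\bar x=b$ and $\|\bar x\|\le\|b\|/\sqrt\chi$, so that $|\bar x|_A\le\|b\|$. Then $y=x-\bar x$ lies in $\ker S$ and $|y|_A^2=\langle p-A\bar x,y\rangle$. Hence $\|y\|\le|y|_A\le\|p\|+\|b\|$, and both $\|x\|$ and $|x|_A$ are at most $\|p\|+2\|b\|$. Since $\|Ax\|\le\sqrt\chi\,|x|_A$, we get $\|u\|\le\|p-Ax\|/\sqrt\chi\le2\|p\|+2\|b\|$. ∎

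**LEMMA 3.** *Suppose that, in some Euclidean coordinates, $\|A\|_{op}\le R^2$ and $\|S\|_{op}\le R$, with $R\ge2$. Let $0<\tau\le1$. There is a linear iteration for systems with matrix $K^2+\tau^2I$ which reduces the error in the energy norm by a factor $15/16$ at each step. A step costs $C(R/\tau)\log(R/\tau)$ products. The same holds for the matrix $K^2$ if $\|K^{-1}\|_{op}\le1/\tau$.*

*Proof.* Let $K_\tau=K+\tau\operatorname{diag}(I,-I)$. Then $K_\tau^2=K^2+\tau^2I+2\tau\operatorname{diag}(A,0)$, and
$$K^2+\tau^2I\le K_\tau^2\le2(K^2+\tau^2I).$$
The system $K_\tau(x,u)=(p,b)$ is equivalent to
$$(A+\tau I+S^TS/\tau)x=p+S^Tb/\tau,\qquad u=(Sx-b)/\tau.$$
The matrix on the left has spectrum in $[\tau,3R^2/\tau]$. Replace its inverse by a Chebyshev approximation. At the stated cost we obtain a symmetric approximation $Y$ of $K_\tau^{-1}$, with error any fixed power of $\tau/R$. Thus $Y^2$ lies between $1/4$ and $2$ times $(K^2+\tau^2I)^{-1}$. Richardson's iteration with preconditioner $Y^2/2$ has the required rate in both cases. ∎

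## 3. Gaussian vectors with unknown covariance

A *model* is a pair $(\Sigma,\mathcal O)$. Here $\Sigma$ is a random non negative $d\times d$ matrix, with $d\le n$ and $\operatorname{tr}\Sigma\le1$, and $\mathcal O$ is a random variable representing what has been observed. The *samples* $v,v_1,v_2,\dots$ are independent with law $N(0,\Sigma)$, given $(\Sigma,\mathcal O)$. Put
$$\Gamma_l=\mathbb E[\Sigma\,|\,\mathcal O,v_1,\dots,v_l].$$

A few samples need not make $\Gamma_l$ close to $\Sigma$. We shall see that the next sample is nevertheless dominated, up to a small error, by a moderate multiple of a Gaussian vector with covariance $\Gamma_l$.

The proof combines conditioning to remove correlations [14], conditionally independent copies as in the entropic Balog-Szemerédi-Gowers theorem [18], and the Kaimanovich-Vershik inequality [10]. The alternation of sums and conditioning is in the spirit of [5]. The first lemma is related to [13].

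**LEMMA 4.** *Let $W,y$ be square integrable, let $g$ be independent of $W$, and put $D_0=D(y|W)$. Then*
$$D(W+y)\le D(W+g)+2+D_0+3\,(D_0\,\mathbb E|W|^2)^{1/2}.$$

*Proof.* Assume first $|W|\le R$. The logarithm of the density of $W+g$ with respect to $g$ is
$$f(x)=\log\mathbb E\exp(\langle x,W\rangle-|W|^2/2),$$
which is $R$-Lipschitz. By data processing, the relative entropy of $W+y$ with respect to $W+g$ is at most $D_0$. Hence $D(W+y)\le D_0+\mathbb Ef(W+y)$, while $D(W+g)=\mathbb Ef(W+g)$. Theorem 1(c), applied conditionally on $W$, gives
$$D(W+y)\le D(W+g)+D_0+R\sqrt{2D_0}.$$

In general, let $r$ be the least positive integer with $|W|^2\le r^2\,\mathbb E|W|^2$. Then $\mathbb Er^2\le4$, so the entropy of $r$ is at most $2\log2<2$. Apply the bounded case conditionally on $r$, and average by the Cauchy-Schwarz inequality. The conclusion follows from $D(W+y)\le D(W+y|r)$ and $D(W+g|r)\le D(W+g)+2$. ∎

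For a model and $t>0$, define
$$\rho(t)=\frac2t\,D(\sqrt t\,v+g\,|\,\mathcal O),\qquad \varphi_t(x)=x-\frac{\log(1+tx)}t .$$
On $[0,\infty)$ the function $\varphi_t$ is convex, 1-Lipschitz and at most $tx^2/2$. So $\operatorname{tr}\varphi_t$ is convex, and 1-Lipschitz for the trace norm. Conditioning on $\Sigma$ gives
$$\rho(t)\le\mathbb E\operatorname{tr}\varphi_t(\Sigma)\le t/2.\tag{2}$$

**LEMMA 5.** *Let $k\ge2$ be an integer, $M=2k^2$ and $s\ge1$. For every model, every $t>0$ and every integer $j\ge0$,*
$$\rho(t)\le\mathbb E\operatorname{tr}\varphi_{s^jt}(\Gamma_{jM})+\big(nk^{-j}\,\mathbb E|\Sigma-\Gamma_0|^2\big)^{1/2}+j\Big(\frac9{\sqrt s}+\frac4{st}\Big).$$

*Proof.* The case $j=0$ follows from (2). For the induction step it suffices to construct a model $(\Sigma',\mathcal O')$ such that, for all $u>0$ and $l'\ge0$,
$$\rho(t)\le\rho'(st)+9/\sqrt s+4/(st),\tag{3}$$
$$\mathbb E|\Sigma'-\Gamma'_0|^2\le k^{-1}\mathbb E|\Sigma-\Gamma_0|^2,\qquad \mathbb E\operatorname{tr}\varphi_u(\Gamma'_{l'})\le\mathbb E\operatorname{tr}\varphi_u(\Gamma_{l'+M}).\tag{4}$$

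Put $y=\sqrt t\,v+g$, $e=\mathbb E|v|^2\le1$ and
$$I_0=I(v;y|\mathcal O)=t(e-\rho(t))/2 .$$
We have $I(y;v_1,\dots,v_M|\mathcal O)\le I_0$. By the chain rule there is $l<M$ such that, with $\mathcal P=(\mathcal O,v_1,\dots,v_l)$,
$$\eta:=I(y;v_{l+1}|\mathcal P)\le I_0/M.$$
Given $(\mathcal P,y)$, draw $k$ independent pairs $(\Sigma_i,w_i)$ from the conditional law of $(\Sigma,v_{l+1})$. Define
$$\Sigma'=k^{-1}\sum_i\Sigma_i,\qquad\mathcal O'=(\mathcal P,y).$$
Then $k^{-1/2}\sum w_i$ is a sample of the new model.

*Proof of (4).* The first inequality follows from conditional independence, since conditioning does not increase the mean variance.

For the second, realize $l'$ samples of $\Sigma'$ as normalized sums of samples of the $\Sigma_i$. By Jensen's inequality, revealing all the summands can only increase the left side. The conditional mean of $\Sigma'$ then becomes the average of the matrices
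$$\mathbb E[\Sigma_i\,|\,\mathcal O',\ l'\text{ samples of }\Sigma_i].$$
Each has the law of $\mathbb E[\Sigma\,|\,\mathcal P,y,\ l'\text{ further samples}]$. The variable $(\mathcal P,y)$ is a function of $\mathcal O$, at most $M$ samples and independent noise. Convexity and a second use of Jensen's inequality give (4).

*Proof of (3).* All entropies and informations below are conditional on $\mathcal P$. Put $a_i=\sqrt{st/k}\,w_i$ and $W=\sum a_i$.

Since the samples are Gaussian given $\Sigma$, the vector $y+a_i$ has the law of $\sqrt{t+st/k}\,v+g$. By theorem 1(d), $h(\sqrt u\,v+g)-h(g)$ is concave in $u$. It vanishes at $0$ and is at most $I_0$ at $t$. Hence
$$h(y+a_i)-h(y)\le sI_0/k .$$
Let $X=a_1+\dots+a_{i-1}$. Independence given $y$ yields $I(a_i;X)\le\eta$ and $I(y;a_1,\dots,a_k)\le k\eta$. Therefore
$$\begin{aligned}h(y+X+a_i)-h(y+X)&\le I(a_i;y+X+a_i)\le I(a_i;X,\,y+a_i)\\&=I(a_i;X)+h(y+a_i|X)-h(y|X,a_i)\\&\le h(y+a_i)-h(y)+(k+1)\eta .\end{aligned}$$
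Summing over $i$ we obtain $h(y+W)-h(g)\le(s+2)I_0$.

The $w_i$ are centered given $(\mathcal P,y)$, so $\mathbb E|y+W|^2=d+(s+1)te$. It follows that
$$D(y+W)\ge(s+1)te/2-(s+2)I_0\ge st\rho(t)/2-t/2 .$$
Moreover $D(y|W)\le t/2+k\eta\le t$ and $\mathbb E|W|^2\le st$. By lemma 4, with a new independent Gaussian vector $g'$,
$$D(W+g')\ge st\rho(t)/2-3t/2-2-3t\sqrt s .$$
Conditioning also on $y$ does not decrease the left side, and turns it into $st\rho'(st)/2$. This proves (3). ∎

**THEOREM 6.** *For every model with trivial $\mathcal O$ there exist an integer $l\le L^C$ and a random vector $\xi$ such that $\mathbb E|v-\xi|^2\le(\log n)^{-30}$ and*
$$\mathbb E\big[\|\xi\|^2\,\big|\,v_1,\dots,v_l\big]\le L^C\,\ell(\Gamma_l^{1/2})^2$$
*for every seminorm, which may depend on $v_1,\dots,v_l$.*

*Proof.* Let $B=\lceil2\log_2n\rceil$, $\theta=(\log n)^{-32}$ and $k=\lceil L\rceil$. Let $J$ be the least integer with $nk^{-J}\le\theta^2$, and put $s=(13J/\theta)^2$. Then $J\le C\sqrt{\log n/\log\log n}$, so that $s^J$ and $JM$ are at most $L^C$.

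Add to $\Sigma$ a diagonal entry $1-\operatorname{tr}\Sigma$, so that $(\Gamma_l)$ becomes a martingale of density matrices. Its mean von Neumann entropy lies in $[0,\log(n+1)]$. The decrease of this mean from $l$ to $l+JM$ is the mean relative entropy of $\Gamma_{l+JM}$ with respect to $\Gamma_l$. By the quantum Pinsker inequality [19], it is at least $\frac12\mathbb E\|\Gamma_{l+JM}-\Gamma_l\|_{(1)}^2$. Hence for some $l\le L^C$,
$$\mathbb E\|\Gamma_{l+JM}-\Gamma_l\|_{(1)}\le\theta .\tag{5}$$

Remove the added entry and condition on $v_1,\dots,v_l$. For $0\le i<B$, let $P_i$ be the spectral projection of $\Gamma_l$ for the interval $(2^{-i-1},2^{-i}]$, and put $t_i=\theta2^is^{-J}$. Let $\rho_i$ be the value $\rho(t_i)$ for the model $P_i\Sigma P_i$ on the range of $P_i$.

If $t_i<\theta$, then $\rho_i\le\theta$ by (2). Otherwise lemma 5 and Jensen's inequality give
$$\rho_i\le\mathbb E\operatorname{tr}\varphi_{\theta2^i}(P_i\Gamma_{l+JM}P_i)+2\theta\le\mathbb E\|\Gamma_{l+JM}-\Gamma_l\|_{(1)}+3\theta ,$$
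because $\varphi_{\theta2^i}(x)\le\theta x$ for $x\le2^{-i}$. By (5), the unconditional mean of $\rho_i$ is at most $4\theta$.

Let $y_i=\sqrt{t_i/2}\,P_iv+g_i$, with $g_i$ an independent standard Gaussian vector in the range of $P_i$. Define $\xi=\sum\xi_i$, where
$$\xi_i=P_iv-\mathbb E[P_iv|y_i]=\sqrt{2/t_i}\,\big(\mathbb E[g_i|y_i]-g_i\big).$$
By theorem 1(d), $\mathbb E|P_iv-\xi_i|^2\le2\rho_i$. Thus, unconditionally,
$$\mathbb E|v-\xi|^2\le8B\theta+n2^{-B}\le(\log n)^{-30}.$$
For any seminorm, the second expression for $\xi_i$ bounds the conditional mean of $\|\xi_i\|^2$ by $8\ell(P_i)^2/t_i$. Since $P_i/t_i\le(2s^J/\theta)\Gamma_l$, the triangle inequality completes the proof. ∎

## 4. Euclidean models of a norm

Let $\|\cdot\|$ be a norm on $\mathbb R^d$. For a matrix $X$ with $d$ rows, define
$$Q_\beta(X)=\min_Y\Big(|X-Y|^2+\frac{\ell(Y)^2}{\beta^2}\Big),\qquad \psi(X)=\int_0^\infty\big(Q_\beta(X)-|X|^2\,1_{\beta<1}\big)\frac{d\beta}\beta .$$
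The first is a quadratic version of Peetre's $K$-functional. The second is a logarithm of the norm, made insensitive to small Euclidean errors. We write $\psi_*$ for the corresponding function of the dual norm.

Both functions are homogeneous of degree 2. As $\beta$ increases, $Q_\beta(X)$ decreases from $|X|^2$ to $0$. If $\|\cdot\|$ is within a factor $R$ of $|\cdot|$, then
$$(1-R^2\beta^2)|X|^2\le Q_\beta(X)\le R^2|X|^2/\beta^2,\tag{6}$$
so the integral converges. Replacing $Q_\beta$ by $Q_{a\beta}$ lowers it by $|X|^2\log a$.

For the norm $\|x\|_G=\langle Gx,x\rangle^{1/2}$ we have $Q_\beta(X)=\operatorname{tr}X^TG(G+\beta^2I)^{-1}X$. In this case
$$\psi(X)=-\psi_*(X)=\operatorname{tr}X^THX,\qquad H=\tfrac12\log G.\tag{7}$$

**LEMMA 7.** *Let $T:(\mathbb R^d,\|\cdot\|)\to(\mathbb R^{d'},\|\cdot\|')$ have norm at most 1, and let $r>0$. Let the $N$ columns of $X$ and $X'$ be the right and left singular vectors of $T$ with singular value at least $r$. Then*
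$$\psi'(X')\le\psi(X)-N\log r .$$

*Proof.* Given $Y$, put $Y_1=X^TY$ and $Y_2=Y-XY_1$. If $\sigma_i$ are the singular values of $Y_1$, then
$$|X-Y|^2\ge\sum(1-\sigma_i)^2+|Y_2|^2.$$
The matrix $X'^TTY/r$ is $Y_1$ multiplied by a diagonal matrix with entries at least 1. So its singular value decomposition $U\operatorname{diag}(\sigma_i')W^T$ has $\sigma_i'\ge\sigma_i$.

Let $O=W\operatorname{diag}(\sigma_i/\sigma_i')U^T$, with $0/0=0$, and let $Y'=TYO/r$. Since $\|O\|_{op}\le1$, we have $\ell'(Y')\le\ell(Y)/r$. Also $X'^TY'=U\operatorname{diag}(\sigma_i)U^T$, and the part of $Y'$ orthogonal to $X'$ is $TY_2O/r$, whose Frobenius norm is at most $|Y_2|$. Hence $|X'-Y'|\le|X-Y|$.

This shows $Q'_{\beta/r}(X')\le Q_\beta(X)$, and we integrate. ∎

From now on $\delta=(\log n)^{-6}$.

**THEOREM 8.** *There is a number $\lambda$, with $0\le\lambda\le C\log L$, having the following property. Let $d\le n$ and let $\|\cdot\|$ be a norm on $\mathbb R^d$ within a factor $n^2$ of $|\cdot|$. Then some randomized rule maps $L^C$ vectors to a positive definite matrix $G$, with $\|\cdot\|_G$ within a factor $n^2$ of $\|\cdot\|$, so that the following holds.*

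*Let the vectors be independent with law $N(0,\Sigma)$, for any fixed $\Sigma$ with $\operatorname{tr}\Sigma\le1$. Then with probability at least $1-\delta$, the matrix $H=\frac12\log G$ satisfies*
$$\max\big\{|\psi(X)-\operatorname{tr}X^THX|,\ |\psi_*(X)+\operatorname{tr}X^THX|\big\}\le\lambda|X|^2+\delta\tag{8}$$
*for all $X$ with $XX^T\le\Sigma$.*

*Proof.* We first let $\Sigma$ be random with a known finitely supported law. We find a rule for which both the failure probability and the additive error in (8) are at most $\delta/4$.

*Construction of $G$.* Take $l$ and $\xi$ from theorem 6, and put $\Gamma=\Gamma_l+I/n$. Let $a$ range over the integer powers of 2 in $[n^{-6},n^6]$.

Let $f_a(x)$ minimize $z\mapsto|x-z|^2+\|z\|^2/a^2$. Comparison with $z=0$ and the optimality condition give
$$\|f_a(x)\|\le a|x|,\qquad\|x-f_a(x)\|_*=\|f_a(x)\|/a^2\le|x|/a .$$
Being a proximal map, $f_a$ is the 1-Lipschitz gradient of a convex function. Hence $\Pi_a=\mathbb E_g\nabla f_a(\Gamma^{1/2}g)$ is symmetric and $0\le\Pi_a\le I$. Gaussian integration by parts gives $\mathbb E_gf_a(\Gamma^{1/2}g)g^T=\Pi_a\Gamma^{1/2}$. By theorem 1(b),
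$$\ell(\Pi_a\Gamma^{1/2})\le Ca\log n,\qquad\ell_*((I-\Pi_a)\Gamma^{1/2})\le Ca^{-1}\log n .\tag{9}$$

With $G_0$ from theorem 1(a), put
$$\Theta_1=\frac{G_0^{-1}}n+\sum_aa^{-2}\Pi_a\Gamma\Pi_a,\qquad\Theta_2=\frac{G_0}{n^2}+\sum_aa^2(I-\Pi_a)\Gamma(I-\Pi_a).$$
Then $\ell(\Theta_1^{1/2})$ and $\ell_*(\Theta_2^{1/2})$ are at most $C\log^2n$. Let $G$ be the positive definite solution of $G\Theta_1G=\Theta_2$. We have
$$\operatorname{tr}G^{-1}\Theta_2=\operatorname{tr}G\Theta_1\le\ell(\Theta_1^{1/2})\,\ell_*(G\Theta_1^{1/2})\le C\log^4n .$$
The terms containing $G_0$ show that $\|\cdot\|_G$ is within a factor $n^2$ of $\|\cdot\|$. The other terms show that (9) also holds for $\|\cdot\|_G$, with $\log^2n$ in place of $\log n$.

*Comparison of the two norms.* Write the fresh sample as $v=\Sigma^{1/2}g$, and put
$$\Xi=\mathbb E[\xi g^T|\Sigma,v_1,\dots,v_l].$$
By Bessel's inequality, $\mathbb E|\Xi-\Sigma^{1/2}|^2\le(\log n)^{-30}$. Apply theorem 1(b) conditionally, then theorem 6 and (9). For either norm we get
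$$\mathbb E\,\ell(\Pi_a\Xi)^2\le L^Ca^2,\qquad \mathbb E\,\ell_*((I-\Pi_a)\Xi)^2\le L^Ca^{-2}.$$
Let $\eta=(\log n)^{-8}$. By Markov's inequality there is $\Lambda=L^C$ such that, with probability at least $1-\delta/4$, for both norms and all $a$,
$$|\Xi-\Sigma^{1/2}|\le\eta,\qquad\ell(\Pi_a\Xi)\le\Lambda a,\qquad\ell_*((I-\Pi_a)\Xi)\le\Lambda/a.\tag{10}$$

Assume (10) and let $XX^T\le\Sigma$. Then $|X|\le1$ and $X=\Sigma^{1/2}O$ with $\|O\|_{op}\le1$. Put $e_a=\operatorname{tr}X^T(I-\Pi_a)X$. The choice $Y=\Pi_a\Xi O$ gives
$$Q_\beta(X)\le(|(I-\Pi_a)X|+\eta)^2+\Lambda^2a^2/\beta^2\le e_a+3\eta+\Lambda^2a^2/\beta^2 .$$
Next let $B=(I-\Pi_a)\Xi O$. For every $Y$,
$$|X-Y|^2\ge2\operatorname{tr}B^T(X-Y)-|B|^2,\qquad2\operatorname{tr}B^TY\le\ell(Y)^2/\beta^2+\beta^2\ell_*(B)^2 .$$
Since $|X-B|\le|\Pi_aX|+\eta$, it follows that
$$Q_\beta(X)\ge|X|^2-|X-B|^2-\Lambda^2\beta^2/a^2\ge e_a-3\eta-\Lambda^2\beta^2/a^2 .$$

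The number $e_a$ is the same for both norms. Let $Q,\tilde Q$ belong to the two norms, in either order, and let $R=\Lambda/\sqrt\eta$. For $n^{-5}\le\beta\le n^5$, a choice of $a\in[R\beta,2R\beta]$ yields
$$Q_{2R^2\beta}(X)\le\tilde Q_\beta(X)+8\eta .$$
Both norms are within a factor $n^4$ of $|\cdot|$, so (6) controls the remaining $\beta$. Integrating,
$$\psi(X)\le\tilde\psi(X)+|X|^2\log(2R^2)+80\eta\log n+n^{-2}.$$
Exchanging $\Pi_a$ with $I-\Pi_{1/a}$ gives the same inequality for the dual norms. By (7) we obtain (8), with $\lambda=\log(2R^2)$ and additive error at most $\delta/4$.

*Removal of the law of $\Sigma$.* Adding noise and halving turns samples of $\Sigma$ into samples of $\bar\Sigma=(\Sigma+I/n)/4$. These matrices form a compact set of positive definite matrices of trace at most $1/2$. So there is a finite set $\mathcal F$ of positive definite matrices of trace at most 1 with this property: every $\bar\Sigma$ is dominated by a member of $\mathcal F$, and the two laws of the $L^C$ samples differ by at most $\delta/4$ in total variation.

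The vectors of failure probabilities of randomized rules, indexed by $\mathcal F$, form a convex set. For every law on $\mathcal F$, this set contains a vector with mean at most $\delta/4$. By the separation theorem it contains a vector with all entries at most $\delta/2$. Use that rule, and apply its conclusion to $X/2$. ∎

## 5. Complexity theorems

Let $(A,S)\in V$ be normalized by (1). By lemma 2, the operators
$$T_1=A/\chi:E\to E^*,\qquad T_2=S/\nu:E\to F,\qquad T_3=K^{-1}/4:Z^*\to Z$$
have norm at most 1. We look for Euclidean norms on $E$ and $F$ in which all three have norm at most $L^C$.

Given such a pair of Euclidean norms, we use orthonormal coordinates in $E,F$ and the dual coordinates in $E^*,F^*$. Let $q$ be the least even integer with $q\ge2\log_2n$, and put
$$\sigma=2e^{2\lambda+1}\le L^C,\qquad w_1(r)=w_2(r)=(r/\sigma)^{2q},\qquad w_3(r)=\Big(\frac{r^2}{r^2+\sigma^2}\Big)^q .$$
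The weight $w_3$ is bounded so that we can work with it before we are able to apply $K^{-1}$. With $s_{ji}$ the singular values of $T_j$, define
$$\Phi=\sum_{j,i}\int_0^{s_{ji}}w_j(r)\,\frac{dr}r,\qquad\mu=\sum_{j,i}w_j(s_{ji}).$$

Call the Euclidean norms *admissible* if they are within a factor $n^2$ of the given ones. Then $s_{ji}\le n^4$. Since $w_j$ is increasing, and $w_j(r)/r$ is increasing for $r\le\sigma$,
$$\Phi\le C\mu\log n .\tag{11}$$
If $\Phi\le n^2$, then for $j=1,2$ we have $w_j(s_{ji})\le2q\Phi\le n^3$. Hence
$$\|T_1\|_{op}\le2\sigma,\qquad\|T_2\|_{op}\le2\sigma .\tag{12}$$

**LEMMA 9.** *Let $\nu\le n$, and let admissible norms with $\Phi\le n^2$ be given. With $\nu L^C$ products one can find new admissible norms whose potential satisfies, with probability at least $1-3\delta$,*
$$\Phi_{new}\le\Big(1-\frac{c\,\zeta}{\log n}\Big)\Phi+\frac\zeta n,\qquad\text{where }\zeta=\frac c{\log^3n}.$$

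*Proof.* Put $W_j=w_j((T_j^TT_j)^{1/2})$ and $W_j'=w_j((T_jT_j^T)^{1/2})$. Extend these six matrices by zero to $\mathbb R^n=\mathbb R^{\dim E}\times\mathbb R^{\dim F}$, and let $\Omega$ be their sum.

*Sampling.* For $j=1,2$, the square roots of $W_j,W_j'$ can be applied with $q$ products. Moreover
$$W_3^{1/2}=W_3'^{\,1/2}=\big(\tau^2(K^2+\tau^2I)^{-1}\big)^{q/2},\qquad\tau=1/(4\sigma).$$
By (12), lemma 3 applies with $R=2\sigma\nu$. Thus $\nu L^C$ products suffice to apply a matrix $Y$ with $\|Y-W_3^{1/2}\|_{op}\le1/n$. It satisfies
$$W_3\le2YY^T+2I/n^2,\qquad |Y|^2\le2\operatorname{tr}W_3+2/n.$$
Adding independent Gaussian vectors, we can therefore sample $N(0,\Omega')$ at cost $\nu L^C$, where
$$\Omega\le\Omega',\qquad\operatorname{tr}\Omega'\le C(\mu+1/n).$$

Let $\hat\mu$ be twice the mean squared length of $\lceil8/\delta\rceil$ samples. By Chebyshev's inequality, $\operatorname{tr}\Omega'\le\hat\mu\le3\operatorname{tr}\Omega'$ with probability at least $1-\delta$.

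*The new norms.* Apply theorem 8 to $E$ and to $F$, using the two components of new samples divided by $\sqrt{\hat\mu}$. We obtain $H_E,H_F$, of spectral norm at most $4\log n$. For $0\le t\le1$ consider the norms $|e^{tH_E}x|$ and $|e^{tH_F}y|$. They are admissible, because $G^{\pm t}\le(1-t)I+tG^{\pm1}$. We shall take $t=\zeta$.

Put $H_{E^*}=-H_E$ and $H_Z=-H_{Z^*}=\operatorname{diag}(H_E,-H_F)$. Let $H_j,H_j'$ belong to the domain and the codomain of $T_j$. In the new coordinates $T_j$ becomes $e^{tH_j'}T_je^{-tH_j}$, so that
$$\frac{d\Phi}{dt}=\sum_j\big(\operatorname{tr}H_j'W_j'(t)-\operatorname{tr}H_jW_j(t)\big).\tag{13}$$

*The derivative at $0$.* Assume that the estimate $\hat\mu$ and both uses of theorem 8 succeed. The function $\psi$ of $Z$, or of $Z^*$, is the sum of those of its two factors. So (8) holds in these spaces too, with additive error $2\delta$.

Fix $j$, and let $X_r,X_r',N_r$ be as in lemma 7 for $T_j$. Then
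$$W_j=\int X_rX_r^T\,dw_j(r),\qquad w_j(r)X_rX_r^T\le\Omega',$$
and likewise for $W_j'$ and $X'_r$.

If $w_j(r)\ge n^{-3}$, then $r\ge\sigma/2$. Apply (8) to $X_r$ and $X_r'$ multiplied by $(w_j(r)/\hat\mu)^{1/2}$. Together with lemma 7, this gives
$$\operatorname{tr}X_r'^TH_j'X_r'-\operatorname{tr}X_r^TH_jX_r\le(2\lambda-\log r)N_r+\frac{4\delta\hat\mu}{w_j(r)}\le-N_r+\frac{4\delta\hat\mu}{w_j(r)} .$$
If $w_j(r)<n^{-3}$, the left side is at most $-N_r+9n\log n$. If $w_j(r)>n^3$, then $N_r=0$. Integrating with respect to $w_j$ and summing over $j$,
$$\frac{d\Phi}{dt}(0)\le-\mu+C\delta\hat\mu\log n+\frac{C\log n}{n^2}\le-\frac34\mu+\frac1n .$$

*The variation of the derivative.* Each of the six matrices has the form $M(t)^q$, with
$$M(t)=U\,M(0)^{1/2}(I+Y)M(0)^{1/2}\,U,\qquad\|U-I\|_{op}+\|Y\|_{op}\le Ct\log n,$$
for $t\le1/\log n$. Indeed, for $W_j$ take $U=e^{-tH_j}$ and $B=T_j^Te^{2tH_j'}T_j$. Then $M(t)=UBU/\sigma^2$ if $j=1,2$, and $M(t)=U(U^2+\sigma^2B^{-1})^{-1}U$ if $j=3$. In both cases the middle factor lies between $e^{-8t\log n}M(0)$ and $e^{8t\log n}M(0)$. The argument for $W_j'$ is the same.

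Hölder's inequality gives
$$\|M(t)-M(0)\|_{(q)}\le Ct\log n\,\|M(0)\|_{(q)}.$$
For $t\le1/\log^2n$, telescoping and Hölder's inequality then give
$$\|M(t)^q-M(0)^q\|_{(1)}\le Ct\log^2n\,\operatorname{tr}M(0)^q .$$
So (13) varies by at most $C\zeta\mu\log^3n\le\mu/4$ on $[0,\zeta]$, if the constant in $\zeta$ is small. Hence $\Phi_{new}\le\Phi-\zeta\mu/2+\zeta/n$, and we conclude by (11). ∎

We can now prove the main result.

**THEOREM 10.** *There is an absolute constant $C$ with the following property. Let $E,F$ be arbitrary real normed spaces with $3\le n<\infty$, and let $V$ be normalized by (1). There is a randomized algorithm which, for every $(A,S)\in V$, uses at most $\nu L^C$ products and, with probability at least $9/10$, finds Euclidean norms on $E$ and $F$ in which*
$$\|A\|_{op}\le\chi L^C,\qquad\|S\|_{op}\le\nu L^C,\qquad\|K^{-1}\|_{op}\le L^C.\tag{14}$$
*On this event, for every $b,p$ and $0<\varepsilon\le1/2$, an $\varepsilon$-solution is obtained with at most $\nu L^C\log(1/\varepsilon)$ further products.*

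*Proof.* Assume first that $n$ is large and $\nu\le n$. By theorem 1(a), start from Euclidean norms within a factor $\sqrt n$ of the given ones, with $|x|\ge\|x\|$ on $E$ and $|y|\le\|y\|$ on $F$. Then $T_1,T_2$ have spectral norm at most 1. Hence $\mu\le3n$, and $\Phi\le n^2$ by (11).

Apply lemma 9 successively $\lceil C\log^5n\rceil$ times. A successful step preserves $\Phi\le n^2$, so all steps succeed with probability at least $1-C/\log n\ge9/10$. The number of products is fixed in advance.

At the end $\Phi\le C\log n/n$, and (12) holds. Also $\|T_3\|_{op}\le2\sigma\sqrt q$. Otherwise, since $w_3\ge1/e$ on $[\sigma\sqrt q,2\sigma\sqrt q]$, we would have $\Phi\ge(\log2)/e$. This proves (14).

Now apply lemma 3 to the system $K^2z=K(p,b)$, with $R=\nu L^C$ and $\tau=L^{-C}$, starting from $0$. After $j$ steps the Euclidean residual of $Kz=(p,b)$ has decreased by the factor $(15/16)^j$. By admissibility and lemma 2, the error in $Z$ is at most
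$$4n^4(15/16)^j(\|p\|+\|b\|).$$
Since $\chi\le\nu^2\le n^2$, it suffices to take $j=\lceil C\log(n/\varepsilon)\rceil$.

If $\nu>n$, determine $A$ and $S$ with at most $2n$ products. The construction above and the exact solution then cost nothing more. If $n$ is bounded, determine them in the same way; (14) follows from theorem 1(a) after increasing $C$. ∎

In the notation of [21], let cond denote the condition number and $IC$ the set of ill-conditioned problems. If $S$ is an isomorphism, then $P=(0,S)$ is well-conditioned. By [21, theorem 2 and lemma 6],
$$\operatorname{cond}(P)=\|S^{-1}\|=1/\operatorname{dist}(P,IC).$$

**COROLLARY 11.** *For arbitrary known norms in finite dimension, randomized algorithms achieve the following with probability at least $9/10$.*

(a) *Let $S$ be an isomorphism with $\|S\|\le1$ and $\operatorname{dist}((0,S),IC)\ge1/\kappa$. Then $\kappa L^C\log(1/\varepsilon)$ products give $x$ with $\|x-S^{-1}b\|\le\varepsilon\|S^{-1}b\|$.*

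(b) *Let $A$ be symmetric with $\alpha\|x\|^2\le\langle Ax,x\rangle\le\omega\|x\|^2$ on $E$. Then $\sqrt{\omega/\alpha}\,L^C\log(1/\varepsilon)$ products give $x$ with $\|x-A^{-1}p\|\le\varepsilon\|A^{-1}p\|$.*

*Proof.* In (a) take $\alpha=\omega=k_1=1$, $k_0=1/\kappa$ and $p=0$. In (b) take $F=\{0\}$ and $k_0=k_1$. ∎

The exponent of $\nu$ in theorem 10 cannot be lowered. Already for Euclidean norms, in dimension polynomial in $\kappa$, randomized algorithms need $c\kappa\log n$ products to reach relative residual $1/n$ [4, theorem 2.8].

## 6. The deterministic setting

We now show that corollary 11(a), and therefore theorem 10, fails without randomization. The norms are built on a tree, in the manner of James [8], and compressed into low dimension. The products are answered by a resisting oracle, as in [11].

**THEOREM 12.** *There are absolute constants $C_0,c,\varepsilon_0>0$ and normed spaces $E=F$ of arbitrarily large finite dimension with the following property. Every deterministic algorithm that finds an $\varepsilon_0$-solution of all problems with*
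$$A=0,\qquad p=0,\qquad\|S\|\le C_0,\qquad\|S^{-1}\|\le C_0$$
*uses at least $c\sqrt n/\log^{3/2}n$ products on one of them.*

*Proof.* Let $N$ be large, $J=\lceil\log_2N\rceil$ and $d=\lceil C_1N^2\log^2N\rceil$, with $C_1$ a large constant.

*Two bodies in $\mathbb R^N$.* Define $\Delta e_k=e_k-e_{k+1}$, with $e_{N+1}=0$. Let $B_1,B_2$ be the unit balls of $\ell_1,\ell_2$, and put
$$\mathcal A=B_2+\Delta^{-1}B_1,\qquad\mathcal B=\Delta\mathcal A=\Delta B_2+B_1 .$$
Then
$$B_2\subset\mathcal A\subset2\sqrt N\,B_2,\qquad N^{-1/2}B_2\subset\mathcal B\subset3B_2 .\tag{15}$$
Let $P_k$ be the projection on the first $k$ coordinates. We have $P_k\Delta z=\Delta P_kz+z_ke_{k+1}$. Also $P_k\Delta^{-1}e_j$ equals $\Delta^{-1}(e_j-e_{k+1})$ for $j\le k$, and $0$ otherwise. Hence
$$P_k\mathcal A\subset2\mathcal A,\qquad P_k\mathcal B\subset2\mathcal B.\tag{16}$$

*The norms.* Take a rooted tree in which every branch has $N$ nodes and every inner node has $d$ children. Attach to the nodes independent vectors with law $N(0,I/d)$ in $\mathbb R^d$.

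The singular values of a matrix of $k\le d$ such vectors are within $\sqrt{k/d}+t$ of 1, except with probability $2e^{-dt^2/2}$ [2, theorem II.13]. By a union bound we can fix the vectors so that:

- the matrix of the children of any node has spectral norm at most 3;
- the matrix of the nodes in the union of any two branches has singular values within $N^{-1/2}$ of 1.

Let $U_\gamma$ be the $d\times N$ matrix of the branch $\gamma$. If $\gamma,\gamma'$ share $k$ nodes, then
$$\|U_\gamma^TU_{\gamma'}-P_k\|_{op}\le3N^{-1/2}.\tag{17}$$
With $B$ the Euclidean ball of $\mathbb R^d$, put
$$\mathbf A=\operatorname{conv}\Big(B\cup\bigcup_\gamma U_\gamma\mathcal A\Big),\qquad\mathbf B=\operatorname{conv}\Big(N^{-1/2}B\cup\bigcup_\gamma U_\gamma\mathcal B\Big).$$
By (15), $\mathbf B\subset6\mathbf A$ and $\mathbf A\subset4N\mathbf B$.

For $0\le j\le J$, let $E_j$ be $\mathbb R^d$ with unit ball $\mathbf B+2^{-j}\mathbf A$. Consecutive norms are within a factor 2. Up to absolute constants, the unit balls of $E_0$ and $E_J$ are $\mathbf A$ and $\mathbf B$. Let $E=F=E_0\times\dots\times E_J$ with the maximum norm. Then $n\le CN^2\log^3N$.

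*The operators.* Let $U$ have orthonormal columns $u_1,\dots,u_N$, and suppose that
$$\|U-U_\gamma\|_{op}\le3N^{-1/2}\quad\text{for some }\gamma.\tag{18}$$
By (15), a matrix of spectral norm $O(N^{-1/2})$ maps $\mathcal A$ into a ball of radius $O(1)$, and $\mathcal B$ into a ball of radius $O(N^{-1/2})$. So (16), (17) and (18) give
$$U\mathcal A\subset C\mathbf A,\quad U\mathcal B\subset C\mathbf B,\quad U^T\mathbf A\subset C\mathcal A,\quad U^T\mathbf B\subset C\mathcal B .$$
Consequently $\Pi=UU^T$ has norm at most $C$ on every $E_j$. The same bound holds for $U\Delta U^T:E_0\to E_J$ and $U\Delta^{-1}U^T:E_J\to E_0$. Define $S$ by
$$(Sx)_j=(I-\Pi)x_j+\Pi x_{j+1}\quad(j<J),\qquad(Sx)_J=(I-\Pi)x_J+U\Delta U^Tx_0 .$$
Its inverse is
$$(S^{-1}y)_j=(I-\Pi)y_j+\Pi y_{j-1}\quad(j>0),\qquad(S^{-1}y)_0=(I-\Pi)y_0+U\Delta^{-1}U^Ty_J .$$
Both have norm at most an absolute constant $C_0$.

Let $u_1$ be the normalized vector of the root, and $b=(0,\dots,0,u_1)$. Then $\|b\|\le C$ and $(S^{-1}b)_0=u_1+\dots+u_N$. The coordinates are bounded by 2 on $\mathcal A$, so $x\mapsto\langle u_N,x_0\rangle$ has norm at most $C$ on $E$. Therefore no $x$ with $x_0\perp u_N$ is an $\varepsilon_0$-solution, if $\varepsilon_0$ is small.

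*The oracle.* Suppose an algorithm makes at most $N-2$ queries to $S$ or $S^*$. We may assume it makes exactly $N-2$, and we regard its output as query $N-1$.

When query $t$ arrives, $u_1,\dots,u_t$ and the first $t$ nodes of $\gamma$ are fixed. Let $\mathcal W$ be the span of $u_1,\dots,u_t$ and of all components of the first $t$ queries. Its dimension is at most $M=(J+2)N$.

We choose a child of the current node as described below. Let $z$ be its vector and $r$ the orthogonal projection of $z$ on $\mathcal W$. Put
$$u_{t+1}=(z-r)/|z-r|.$$
All later columns will also be orthogonal to $\mathcal W$. So the answer to query $t$ depends only on $u_1,\dots,u_{t+1}$, and agrees with the final $S$. The output is orthogonal to $u_N$. It remains to choose the children so that (18) holds.

Let $\theta=d/(18M)$. The average of $rr^T$ over the children is at most $9/d$ times the projection on $\mathcal W$. Thus at least half of them satisfy $\theta|r|^2\le1$, and the average of $\theta rr^T$ over these is at most $I/M$.

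Let $Y$ be the sum of the matrices $rr^T$ chosen so far. We argue as in [20]. By the Golden-Thompson inequality and $e^{\theta rr^T}\le I+2\theta rr^T$, one of these children satisfies
$$\operatorname{tr}e^{\theta(Y+rr^T)}\le(1+2/M)\operatorname{tr}e^{\theta Y}.$$
Choose it. At the end,
$$\|Y\|_{op}\le(2+\log d)/\theta\le1/N$$
if $C_1$ is large. The matrix of the vectors $r$ therefore has spectral norm at most $N^{-1/2}$. Each normalizing factor $|z-r|$ is within $2N^{-1/2}$ of 1, where $r=0$ at the root. This gives (18).

Hence the algorithm fails on this $S$, and at least $N-1\ge c\sqrt n/\log^{3/2}n$ products are necessary. ∎

Two quantitative questions remain open: whether $L^C$ in theorem 10 can be replaced by a power of $\log n$, and whether the exponent $1/2$ in theorem 12 is optimal.

## REFERENCES

[1] S. G. Bobkov and F. Götze, *Exponential integrability and transportation cost related to logarithmic Sobolev inequalities*, J. Funct. Anal., 163 (1999), pp. 1-28.

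[2] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001, pp. 317-366.

[3] J. Demmel, *On condition numbers and the distance to the nearest ill-posed problem*, Numer. Math., 51 (1987), pp. 251-289.

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[5] W. T. Gowers, B. Green, F. Manners and T. Tao, *On a conjecture of Marton*, Ann. of Math., 201 (2025), pp. 515-549.

[6] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005), pp. 1261-1282.

[7] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, NeurIPS, 2023.

[8] R. C. James, *A separable somewhat reflexive Banach space with nonseparable dual*, Bull. Amer. Math. Soc., 80 (1974), pp. 738-743.

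[9] W. B. Johnson and L. Jones, *Every $L_p$ operator is an $L_2$ operator*, Proc. Amer. Math. Soc., 72 (1978), pp. 309-312.

[10] V. A. Kaimanovich and A. M. Vershik, *Random walks on discrete groups: boundary and entropy*, Ann. Probab., 11 (1983), pp. 457-490.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[13] Y. Polyanskiy and Y. Wu, *Wasserstein continuity of entropy and outer bounds for interference channels*, IEEE Trans. Inform. Theory, 62 (2016), pp. 3992-4002.

[14] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA, 2012.

[15] A. Salim, L. Condat, D. Kovalev and P. Richtárik, *An optimal algorithm for strongly convex minimization under affine constraints*, AISTATS, 2022.

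[16] O. Shamir, *A simple complexity lower bound for solving Ax = b*, arXiv:2609.10874, 2026.

[17] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, STOC, 2017.

[18] T. Tao, *Sumset and inverse sumset theory for Shannon entropy*, Combin. Probab. Comput., 19 (2010), pp. 603-639.

[19] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[20] A. Wigderson and D. Xiao, *Derandomizing the Ahlswede-Winter matrix-valued Chernoff bound using pessimistic estimators, and applications*, Theory Comput., 4 (2008), pp. 53-76.

[21] T. Zolezzi, *Condition number theorems in linear-quadratic optimization*, manuscript, Department of Mathematics, University of Genova.
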